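\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\Split}{\textsc{Split}\xspace}
\newcommand{\Merge}{\textsc{Merge}\xspace}
\newcommand{\Reduce}{\textsc{Reduce}\xspace}
\newcommand{\Collect}{\textsc{Collect}\xspace}
\newcommand{\Clear}{\textsc{Clear}}
\newcommand{\Tel}{T_{\mathrm{el}}}
\newcommand{\Tst}{T_{\mathrm{st}}}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Ex}{\mathbb{E}}

\title{Optimal coarse-grain critical paths\\ for the QR factorization of tall tiled matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the number of parallel steps needed to triangularize a tall matrix of
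$p\times q$ tiles of fixed size, $q\ge2$, when a step applies unitary
transformations to disjoint pairs of tile rows. The transformations need not
create zeros, and they may be computed beforehand from the whole matrix at no
charge. Among elimination lists, \Greedy is optimal and takes
$\log_2p+(q-1)\log_2\log_2p+O(1)$ steps for fixed $q$. We prove that, for fixed
$q$, the best sequence of pairings that does not depend on the matrix takes
\[
\log_2p+\min(q-1,2)\log_2\log_2p+O(\log\log\log p)
\]
steps. If the pairings may depend on the matrix, the optimum is
$\log_2p+2q+O(\sqrt q\log q)$ for all $p\ge q^{3/2}$. In both settings the
optimum is asymptotic to $\log_2p+2q$ whenever $q=o(p)$. For $p=2^q$ this is
$3q$, against about $4.40\,q$ for \Greedy.
\end{abstract}

\section{Introduction}

Let $A$ be a real or complex $m$-by-$n$ matrix with $m\ge n$. The standard stable
way to obtain a factorization $A=QR$ is to multiply $A$ on the left by simple
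unitary transformations until it is triangular. The sequence of transformations
then represents $Q$, and it is replayed each time $Q$ or $Q^H$ is applied. Tall
matrices, with $m\gg n$, are the typical case in least squares problems and in
block iterative methods.

Cut $A$ into $p\times q$ square tiles, and let each transformation combine two
tile rows. Transformations on disjoint pairs can run concurrently. In the
\emph{coarse-grain model} each of them takes one time-step, and the problem is to
find the sequence with the shortest critical path. All logarithms below are in
base $2$, except for $\ln$.

This problem goes back to the work of Sameh and Kuck~\cite{SK} on Givens
rotations. Modi and Clarke~\cite{MC} and Cosnard, Muller and Robert~\cite{CMR}
studied the \Greedy ordering, and Cosnard and Robert~\cite{CR} proved its
optimality. For fixed $q$, it takes about $\log p+(q-1)\log\log p$ steps. These
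results serve as the reference lower bounds for block algorithms in
\cite[Section~18.1]{DGHL}. Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR},
whose paper is our starting point, asked for the most parallel sequence of
unitary transformations on a tiled matrix. They described algorithms by
\emph{elimination lists}, refined the model with kernel weights, and showed the
benefit of \Greedy on tall matrices. The study is continued in~\cite{B}.

In all this work, each transformation zeroes out an entry or a tile. For square
matrices this requirement is known to cost a factor close to two: Clements et
al.~\cite{Cl} write any unitary matrix of order $n$ with $n$ steps, and Kumar and
Dhand~\cite{KD} give a block version. These meshes have depth about $p$, which is
of no help for tall matrices. The constructions for tall isometries in quantum
optics and chemistry have depth $O(n\log m)$~\cite{AA,Chee}, or are again
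greedy~\cite{GB}. We know of no earlier construction that improves asymptotically
on \Greedy for $q=o(p)$, and of no earlier proof that a $\log\log p$ term is
needed for general transformations.

We settle both questions. We allow arbitrary unitary transformations on pairs of
tile rows, chosen with knowledge of the whole matrix, and we count only the steps
needed to apply them. The answer depends on whether the pairings are
\emph{static}, that is, fixed in advance as in an elimination list, or
\emph{adaptive}. It is summarized in Table~\ref{tab.results}. With static
pairings, the coefficient of $\log\log p$ is that of \Greedy for two and three
columns, and then it stays at $2$. With adaptive pairings the term disappears.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l||l|l|}
\hline
 & $q\ge2$ fixed, $p\to\infty$ & $p=2^q$\\ \hline
Elimination lists & $\log p+(q-1)\log\log p+O(1)$ & $(4.40\ldots+o(1))q$\\ \hline
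Static pairings & $\log p+(\min(q-1,2)+o(1))\log\log p$ & $(3+o(1))q$\\ \hline
Adaptive pairings & $\log p+O(1)$ & $(3+o(1))q$\\ \hline
\end{tabular}
\caption{Optimal coarse-grain critical paths, for a fixed tile size. In the last
two lines, which are new, the cost of computing the transformations is not counted.}
\label{tab.results}
\end{table}

The new algorithms exploit the fact that two proportional rows can be merged in
one step, whatever their length. Using Tverberg's theorem, we cut the rows into
weighted pieces and arrange the pieces in small groups whose Gram matrices are
multiples of a few common matrices. After a local reduction in each group, almost
all that remains is to merge proportional rows. The static lower bound uses a
sparse random matrix, whose distribution is built from the given pairings by an
entropy argument.

Section~\ref{sec.model} defines the model, recalls the behavior of \Greedy, and
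presents three kernels. Section~\ref{sec.CP} states and proves the main theorem.
Section~\ref{sec.conclusion} concludes with some open questions.

\section{The QR factorization model}
\label{sec.model}

Tiles have size $b\times b$, so that $m=pb$ and $n=qb$. Scalar rotations are the
case $b=1$. We assume $p\ge q\ge2$, since a binary tree is optimal for $q=1$.
Arithmetic is exact. The field is $\mathbb R$ or $\mathbb C$, and all
transformations are real in the real case. From now on, a \emph{row} is a tile
row, that is, a $b\times n$ matrix. The \emph{Gram matrix} of a stack $B$ of rows
is $B^HB$. An \emph{isometry} is a matrix with orthonormal columns. We write
\[
L=\log p,\qquad N=n^2 .
\]

\subsection{Execution schemes}

A \emph{scheme} of depth $T$ is a sequence of $T$ steps, each of which is a set of
disjoint pairs of row indices. These pairs are the \emph{gates}. A \emph{setting}
assigns to each gate a unitary matrix of order $2b$, which is applied to its two
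rows. Unitary transformations of a single row are free, since they can be
absorbed into a neighboring gate. A scheme \emph{triangularizes} $A$ if some
setting makes $A$ upper triangular. We consider two quantities:
\begin{itemize}
\item $\Tst(p,q)$ is the least depth of a single scheme that triangularizes every
matrix of $p\times q$ tiles;
\item $\Tad(p,q)$ is the least $T$ such that every such matrix is triangularized
by some scheme of depth $T$.
\end{itemize}
In both cases the setting depends on the matrix, and only the $p$ rows of the
matrix are available. A permutation is a product of two involutions, so rows can
be reordered in two steps. In our constructions it is therefore enough to produce
$R$ in some $q$ rows, which must be fixed in the static case.

\subsection{Elimination lists}

In an elimination list, each gate combines two rows with the same number of
leading zero tiles and gives one of them a further zero tile. \Greedy performs as
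many such eliminations as possible at each step. Its depth $\Tel(p,q)$ is optimal
among elimination lists~\cite{CR}, and $\Tad\le\Tst\le\Tel$. The following
estimates are essentially those of~\cite{MC,CMR}.

\begin{lemma}
\label{lem.greedy}
We have $\Tel(p,q)\le2q+O(\sqrt{q\log p}+\log p)$. For fixed $q$,
\[
\Tel(p,q)=\log p+(q-1)\log\log p+O(1).
\]
Moreover $\Tel(2^q,q)=(\tau+o(1))q$, where $\tau=4.40\ldots$ is the root larger
than $2$ of $\tau(1-H_2(1/\tau))=1$, and $H_2$ is the binary entropy.
\end{lemma}

\begin{proof}
Let $c_k(t)$ be the number of rows with fewer than $k$ leading zero tiles after
$t$ steps. Then $c_0(t)=0$ and, for $1\le k\le q$,
\[
c_k(0)=p,\qquad c_k(t+1)=\big\lceil (c_k(t)+c_{k-1}(t))/2\big\rceil .
\]
The numbers $u_k(t)=p\,2^{-t}\sum_{j<k}\binom tj$ satisfy the same recurrence
without rounding. By induction, $\max(k,u_k(t))\le c_k(t)\le u_k(t)+k$. The
algorithm has finished when $c_k(t)=k$ for all $k\le q$. Hence it has finished if
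$u_q(t)<1$, and it has not if $u_q(t)>q$. The three claims follow, respectively,
from Hoeffding's inequality, from $u_q(t)=\Theta(p\,t^{q-1}2^{-t})$ for fixed
$q$, and from the entropy estimate of binomial tails.
\end{proof}

We use \Greedy to create workspace. For $q\le M\le p$, the phase $\Clear(M)$ cuts
the rows into $\lfloor p/M\rfloor$ blocks of at least $M$ and fewer than $2M$
rows, and runs \Greedy in each block. It leaves $P=q\lfloor p/M\rfloor$ data rows,
with Gram matrix $A^HA$, and at least $(M/q-1)P$ zero rows, all in fixed
positions.

\subsection{Kernels}

We use three kernels, whose pairings do not depend on the data.

Given weights $x_1,\dots,x_d\ge0$ of sum $1$, \Split turns a row $Y$ and $d-1$
zero rows into the \emph{pieces} $\sqrt{x_1}\,Y,\dots,\sqrt{x_d}\,Y$. It is a
binary tree of plane rotations, of depth $\lceil\log d\rceil$.

\Merge is the reverse tree. It turns rows
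$\sqrt{\lambda_1}\,Y,\dots,\sqrt{\lambda_d}\,Y$ into the row
$\sqrt{\lambda_1+\dots+\lambda_d}\,Y$ and $d-1$ zero rows. In particular, if only
one leaf is nonzero, \Merge moves it to the root.

The third kernel, \Reduce, shows that zero rows speed up the factorization of a
small matrix. It is the oblivious amplitude amplification of quantum
computing~\cite{BCCKS}, written with tiles. Rosenthal~\cite{Ro} obtains a similar
square-root depth for quantum circuits.

\begin{lemma}[\Reduce]
\label{lem.reduce}
For $P\ge q$, there is a scheme on $P(q+1)$ rows, of depth
$r(P)=O(\sqrt q\log P)$, with the following property. Let $B$ have $P$ rows, and
let $X$ be an $n\times n$ matrix with $X^HX=B^HB$. Then some setting turns $B$ and
$Pq$ zero rows into $X$, held in $q$ fixed rows, and zero rows.
\end{lemma}

\begin{proof}
The map $Xv\mapsto Bv$ preserves norms, so it extends to an isometry $Q$ with
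$B=QX$. Let $Q_1,\dots,Q_q$ be the tile columns of $Q$. Put
$k=\lceil\sqrt q\,\rceil$, $\theta=\pi/(4k+2)$ and $a=\sin\theta$. Then
$qa^2\le1$.

Index the rows by $(i,j)$, with $1\le i\le P$ and $0\le j\le q$. Let $E_0$ be the
coordinate embedding of the input rows $(i,0)$, and $E$ that of the output rows
$(1,1),\dots,(1,q)$. We define a unitary matrix $U$ in two stages. First split each
row $(i,0)$, giving weight $a^2$ to each row $(i,j)$ with $j\ge1$. Then, for each
$j\ge1$, apply to the rows $(\cdot,j)$ a binary tree that would turn $Q_j$ into
the identity tile followed by zeros. The top $b$ scalar rows of the matrix of this
tree form $Q_j^H$. Hence
\[
E^HUE_0=a\,Q^H .
\]
The isometry $Y=UE_0Q$ satisfies $E^HY=aI$. So $Y=\sin\theta\,E+\cos\theta\,F$,
where $F$ is an isometry with $E^HF=0$. The matrix
$Y'=\cos\theta\,E-\sin\theta\,F=(E-aY)/\cos\theta$ satisfies $E_0^HU^HY'=0$.

The reflection $S_1=I-2EE^H$ negates $E$ and fixes $F$. The reflection
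$S_2=U(2E_0E_0^H-I)U^H$ fixes $Y$ and negates $Y'$. So $S_2S_1$ adds $2\theta$ to
the angle $\varphi$ in $\sin\varphi\,E+\cos\varphi\,F$, and $(S_2S_1)^kY=E$. It
follows that $(S_2S_1)^kU$ maps $E_0B$ to $EX$. Sign changes are free, so the
depth is $(2k+1)(\lceil\log(q+1)\rceil+\lceil\log P\rceil)$.
\end{proof}

\section{Critical paths}
\label{sec.CP}

\begin{theorem}
\label{th.main}
In the model of Section~\ref{sec.model}, let $p\ge q\ge2$ and $b\ge1$.
\begin{enumerate}
\item[(1)] With an absolute constant in the $O$ term,
\[
\log\frac pq+2q-\frac{q^2}p-3\le\Tad(p,q)\le\log p+2q+O\big(\sqrt q\log(qb)\big).
\]
\item[(2)] With an absolute constant,
$\Tst(p,q)\le\log p+2q+O\big(\sqrt q\log(qb\log p)\big)$.
\item[(3)] If $q$ and $b$ are fixed and $p\to\infty$, then
\[
\Tst(p,q)=\log p+\min(q-1,2)\log\log p+O(\log\log\log p).
\]
\item[(4)] If $b$ is fixed, $p\to\infty$ and $q=o(p)$, then both $\Tad(p,q)$ and
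$\Tst(p,q)$ are $(1+o(1))(\log p+2q)$.
\end{enumerate}
\end{theorem}

Part (4) follows from (1) and (2), whose error terms are then $o(q+\log p)$. We
prove the upper bounds in Sections~\ref{sec.batches} to~\ref{sec.static}, and the
lower bounds in Section~\ref{sec.lower}.

\subsection{Batches}
\label{sec.batches}

Consider $P$ rows $A_1,\dots,A_P$, and view their Gram matrices $g_i=A_i^HA_i$ as
vectors of $\mathbb R^N$. Write $\cone(I)$ for the set of nonnegative
combinations of the $g_i$ with $i\in I$. We use two classical
theorems~\cite{Ma}.
\begin{itemize}
\item \emph{Carath\'eodory.} A vector of $\cone(I)$ lies in $\cone(I')$ for some
$I'\subseteq I$ whose vectors are linearly independent, so that $|I'|\le N$.
\item \emph{Tverberg.} Any $(k-1)N+1$ or more points of an affine space of
dimension at most $N-1$ can be partitioned into $k$ parts whose convex hulls have
a common point.
\end{itemize}
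The first theorem has been applied to Gram matrices to compress least squares
problems~\cite{MJF}. The second gives us many small groups with proportional Gram
matrices.

\begin{algorithm}[htbp]
\DontPrintSemicolon
$S=\{i: g_i\ne0\}$, and $y_i=1$ for all $i\in S$\;
\While{$|S|>s_0$}{
  let $h$ be the power of two with $(2h-1)N<|S|\le(4h-1)N$\;
  find $G\ne0$ and $2h$ disjoint \emph{parts} of $S$, each of size at most $N$ and
  each with $G$ in its cone\;
  \tcc{one batch, of size $h$ and target $G$}
  \For{$j=1$ to $h$}{
    choose $I\subseteq S$ with $|I|\le N$ and $G=\sum_{i\in I}\gamma_ig_i$, all
    $\gamma_i>0$\;
    $\lambda=\min_{i\in I}y_i/\gamma_i$\;
    form a \emph{group} from the pieces $\sqrt{\lambda\gamma_i}\,A_i$, $i\in I$\;
    $y_i=y_i-\lambda\gamma_i$ for all $i\in I$\;
    remove from $S$ one index $i\in I$ with $y_i=0$\;
  }
}
\caption{Decomposition into batches, with a threshold $s_0\ge N$.}
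\label{alg.batches}
\end{algorithm}

Algorithm~\ref{alg.batches} only determines weights. It is not part of the
scheme.

\begin{lemma}
\label{lem.batches}
Algorithm~\ref{alg.batches} can always be carried out. Every batch size satisfies
$s_0/(4N)<h<P/N$, and there are at most $2N$ batches of each size. Each group has
Gram matrix $\lambda G$, where $G$ is the target of its batch. For each nonzero
row, the weights of its pieces and its final residual weight $y_i$ sum to $1$.
\end{lemma}

\begin{proof}
Apply Tverberg's theorem to the matrices $g_i/\operatorname{tr}g_i$, $i\in S$,
and shrink the parts by Carath\'eodory's theorem. This gives the $2h$ parts, and a
positive semidefinite $G$ of trace one. Whenever a set $I$ has to be chosen, fewer
than $h$ indices have been removed in the current batch. So at least $h$ parts are
still contained in $S$, and $I$ exists.

The bounds on $h$ follow from $s_0<|S|\le P$. A given $h$ corresponds to $2hN$
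values of $|S|$, and each batch lowers $|S|$ by $h$. The last two claims hold by
construction.
\end{proof}

Once the pieces have been produced, a batch is processed as follows. Each group is
padded to $N$ rows, and \Reduce turns it into $\sqrt\lambda\,G^{1/2}$. For each
$j\le q$, the $j$-th rows of these matrices are proportional, so one \Merge tree
combines them. The whole batch is thus brought to $q$ rows in $r(N)+\log h$ steps.

\subsection{Adaptive algorithms}

\begin{proof}[Proof of the upper bound in (1)]
For an integer $J\ge1$, put $\beta=2N(J+3)$ and
\[
\sigma=\lceil\log(\beta+1)\rceil+r(N)+r\big((\beta+1)q\big)
=O\big(\sqrt q\log(NJ)\big).
\]
Since $\sqrt q\le N^{1/4}$, we can take $J=CN$ with an absolute constant $C$ such
that $\sigma\le J$. We show by induction on $P$ that any $P$ rows can be turned
into any $n\times n$ matrix with the same Gram matrix in $\log P+\sigma$ steps,
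given enough zero rows.

For $P\le N$, \Reduce does this in $r(N)$ steps. For $P>N$, run
Algorithm~\ref{alg.batches} with $s_0=\max(N,2^{-J}P)$, choosing the sets $I$ of a
batch inside distinct parts. There are at most $\beta$ batches, and each row has
at most one piece in each. Split each row into these pieces and its residual piece
$\sqrt{y_i}A_i$.

Process all batches in parallel, in at most $r(N)+\log P$ steps. At the same
time, process the at most $s_0$ nonzero residual pieces by induction. This takes
at most
\[
\max\big(r(N),\ \log P-J+\sigma\big)\le r(N)+\log P
\]
steps. At most $(\beta+1)q$ rows remain, and one more \Reduce finishes the work.
The total is at most $\log P+\sigma$.

Each group removes an index from $S$, so there are at most $P$ groups. One level
of the recursion therefore uses $N^{O(1)}P$ rows. The next level is the base case
or has at most $P/2$ data rows, so $N^{O(1)}P$ rows suffice overall. They are
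provided by $\Clear(M)$ for some $M=N^{O(1)}$, which costs
$2q+O(\sqrt q\log N)$ steps by Lemma~\ref{lem.greedy}. If $p<M$, then \Greedy
alone meets the bound.
\end{proof}

\subsection{Static algorithms}
\label{sec.static}

A static scheme does not know which rows will form a group. We fix in advance a
family of subsets of rows, called \emph{windows}, such that every batch can be
formed inside distinct windows. The next lemma is a quantitative relative of the
geometric overlap property of Fox et al.~\cite{FGLNP}. Let
$\Lambda=\lceil C_0N^3L\rceil$, where $C_0$ is a large absolute constant.

\begin{lemma}
\label{lem.windows}
If $hN\le P\le p$, there is a list of $\Lambda h$ windows
$W\subseteq\{1,\dots,P\}$ such that:
\begin{enumerate}
\item[(a)] each window has at most $8NP/h$ elements;
\item[(b)] each index lies in at most $4N\Lambda$ windows;
\item[(c)] for all vectors $g_1,\dots,g_P,G$ of $\mathbb R^N$, if $V$ is a union
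of $h$ disjoint sets of size at most $N$, each with $G$ in its cone, then
$G\in\cone(V\cap W)$ for at least $h$ windows $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the windows independently, including each index independently with
probability $\eta=\min(1,2N/h)$. Empty every window with more than $4\eta P$
elements. This gives (a), and it affects a given window with probability at most
$1/4$. By Chernoff's bound, (b) fails with probability at most
$Pe^{-2N\Lambda/3}<1/2$.

Fix an instance of (c). We claim that, before emptying, $G\in\cone(V\cap W)$ with
probability at least $1/2$. This is clear if $\eta=1$. Otherwise we use the
sampling argument of Clarkson and of G\"artner and Welzl~\cite{Cla,GW}. Let $z$ be
the point of $\cone(V\cap W)$ nearest to $G$, and let $\delta(W)=\|G-z\|$. Let
$a_i$ be the probability that $\delta(W\cup\{i\})<\delta(W\setminus\{i\})$. This
event is independent of whether $i\in W$.

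By Carath\'eodory's theorem applied to $z$, the event holds for at most $N$
indices of $W$. So $\eta\sum_ia_i\le N$. If $\delta(W)>0$, then
$\langle G-z,G\rangle=\delta(W)^2>0$. Each of the $h$ sets then contains an index
with $\langle G-z,g_i\rangle>0$, and adding that index to $W$ lowers $\delta$.
Hence $h\Pr(\delta(W)>0)\le\sum_ia_i\le N/\eta=h/2$, which proves the claim.

Each window thus succeeds with probability at least $1/4$. By Chernoff's bound,
fewer than $h$ succeed with probability at most $e^{-\Lambda h/32}$.

This event depends only on $V$ and on the family of subsets of $V$ with $G$ in
their cone. There are at most $(P+1)^{Nh}$ sets $V$. Given $V$, list the $g_i$ for
$i\in V$, the vector $G$, and the standard basis of $\mathbb R^N$. A linearly
independent set of $g_i$ can be completed to a basis by standard vectors. By
Carath\'eodory's theorem and Cramer's rule, the family is therefore determined by
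the signs of the $N\times N$ determinants of the list. These are at most
$(3Nh)^N$ polynomials of degree at most $N$, in at most $2N^2h$ variables. Now $K$
polynomials of degree at most $D$ in $v$ variables, with $K\ge v\ge2$, have at
most $(50DK/v)^v$ sign patterns~\cite[Theorem~6.2.1]{Ma}. So there are
$\exp(O(N^3hL))$ events in all. For $C_0$ large enough, (c) fails with probability
less than $1/2$.
\end{proof}

We now define the scheme \Collect for $P$ rows and a threshold $s_0$. Let $J$ be
the number of batch sizes allowed by Lemma~\ref{lem.batches}; note that $J\le L$.
For each such size $h$, the scheme has $2N$ parallel units, one for each possible
batch. A unit has three stages:
\begin{enumerate}
\item for each window $W$, it has $N$ \Merge trees, each with one leaf for every
index of $W$;
\item for each window, it applies \Reduce to the $N$ roots;
\item it combines the $\Lambda h$ results with $q$ \Merge trees.
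\end{enumerate}
The leaves associated with index $i$ are the \emph{ports} of row $i$. By (b), each
row has at most $8JN^3\Lambda$ ports. When $s_0=N$, we add $N$ \Merge trees with
one port for each of the $P$ rows, to receive the residual pieces.

To set the gates, run Algorithm~\ref{alg.batches}. Whenever a set $I$ is needed,
at least $h$ parts are intact, and fewer than $h$ windows have been used in the
current batch. By (c), we can choose $I$ inside an unused window. Assign its
pieces to distinct trees of that window, and give weight zero to all unused
ports. Each tree of the first stage then has at most one nonzero leaf, and the
other two stages process the batch as in Section~\ref{sec.batches}.

So, once the pieces are on their ports, \Collect brings them to at most $2NJq+N$
rows in fixed positions. It uses $N^{O(1)}(J+1)\Lambda P$ rows. The depth of a
unit is at most $\lceil\log(8NP/h)\rceil+r(N)+\lceil\log(\Lambda h)\rceil$. The
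size $h$ cancels, and the depth of \Collect is at most
\begin{equation}
\label{eq.collect}
\log P+\log L+O(\sqrt q\log N).
\end{equation}

\begin{proof}[Proof of (2)]
Run $\Clear(M)$ with a large enough $M=(NL)^{O(1)}$, or \Greedy alone if $p<M$.
This takes $2q+O(\sqrt q\log(NL))$ steps. Split each data row over its ports, in
$O(\log(NL))$ steps, and run \Collect with $s_0=N$. Finally, apply \Reduce to the
remaining $O(NLq)$ rows, in $O(\sqrt q\log(NL))$ steps.
\end{proof}

For fixed $q$, this construction loses about $2\log L$ steps in splitting each
row over $\Theta(L^2)$ ports. To avoid the loss, we let many rows share one
splitting network. This is possible when few of them are nonzero, by the classical
argument for concentrators~\cite{Pi}.

\begin{lemma}
\label{lem.hall}
If $w$ divides $P$, there are three partitions of $\{1,\dots,P\}$ into blocks of
size $w$ with the following property. The elements of any set of size at most
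$P/(50w^2)$ can be assigned to distinct blocks that contain them, among the $3P/w$
blocks.
\end{lemma}

\begin{proof}
Draw the partitions uniformly and independently. By Hall's theorem, a failure
gives a set of $s\le P/(50w^2)$ indices all of whose blocks belong to some list
of $s$ blocks. For a given $s$, this has probability at most
\[
\Big(\frac{eP}s\Big)^s\Big(\frac{3eP}{sw}\Big)^s\Big(\frac{sw}P\Big)^{3s}
=\Big(\frac{3e^2w^2s}P\Big)^s<2^{-s}.
\]
The sum over $s\ge1$ is less than $1$.
\end{proof}

\begin{proof}[Proof of the upper bound in (3)]
For $q\le3$, \Greedy meets the bound. For any fixed $q$ and $b$, we construct a
scheme of depth $L+2\log L+O(\log\log L)$. Let $w=\Theta(L^2)$ be a power of two
that is at least $8LN^3\Lambda+N$.

Run $\Clear(M)$, where $M$ is a large constant times $L\log L$. Count some zero
rows as data rows, so that their number $P$ is a multiple of $w$. By
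Lemma~\ref{lem.greedy}, this phase takes $\log(p/P)+O(\log\log L)$ steps. Run
Algorithm~\ref{alg.batches}, with the windows of \Collect and with
$s_0=P/(50w^2)$, which exceeds $N$ for large $p$. Only $J=O(\log L)$ batch sizes
are possible. In two steps, split each row into four pieces. The first carries
the total weight that the row gives to the batches. The other three are reserved
for its residual. Two branches now run in parallel.

\emph{First branch.} Split the first piece of each row over its $O(L\log L)$
ports, run \Collect, and apply \Greedy to the remaining $O(\log L)$ rows.
By~\eqref{eq.collect}, this takes $\log P+2\log L+O(\log\log L)$ steps.

\emph{Second branch.} Associate with each block of Lemma~\ref{lem.hall} a
butterfly network on $w$ rows, of depth $\log w$. The three reserved pieces of a
row are inputs of the butterflies of its three blocks. There are at most $s_0$
nonzero residuals. By the lemma, we can send each of them entirely to a butterfly
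in which it is the only nonzero input.

Regard the contents of the butterflies as the rows of a new matrix, with
$P'=3P/w$ rows, and build \Collect for it with threshold $N$. Each of these rows
has at most $w$ ports, which we take among the outputs of its butterfly. A
butterfly contains a complete binary tree from every input to all its outputs. It
can therefore split its nonzero input over the ports with any prescribed weights.
Run \Collect, and apply \Greedy to the remaining $O(L)$ rows. The branch takes
\[
\log w+(\log P'+\log L)+\log L+O(\log\log L)=\log P+2\log L+O(\log\log L)
\]
steps.

Each branch leaves $q$ rows, and \Greedy combines them in $O(1)$ steps. The
branches use $O(PL\log L)$ rows, which our choice of $M$ provides.
\end{proof}

\subsection{Lower bounds}
\label{sec.lower}

Consider a scheme of depth $T$. The \emph{wire} $(i,s)$ is row $i$ after $s$
steps, and $s$ is its \emph{time}. There is an edge from $(i,s-1)$ to $(i,s)$, and
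also to $(j,s)$ if $i$ and $j$ are paired in step $s$. The \emph{inputs} are the
wires $(i,0)$, which we identify with their indices. The \emph{outputs} are the
wires $(i,T)$ with $i\le q$. A wire \emph{reaches} another if there is a path,
possibly empty, from the first to the second. It reaches a gate if it reaches a
wire entering that gate. A wire is \emph{live} if it reaches an output.

At most $2^s$ paths lead from the inputs to a given wire of time $s$, or to a
given gate of step $s$. At most $q2^{T-s}$ wires of time $s$ are live. In a setting
that triangularizes a matrix, every wire that is not live carries zero. This
follows by backward induction on time, because gates are invertible.

\begin{proof}[Proof of the lower bound in (1)]
We count parameters. Let $f=b^2$ in the real case and $f=2b^2$ in the complex
case, and let $u$ be the dimension of the unitary (or orthogonal) group of order
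$b$. The $m\times n$ isometries form a manifold of dimension $fg_0+qu$, where
$g_0=pq-q(q+1)/2$.

Suppose that a scheme has $g$ gates with a live outgoing wire. The other gates act
on zeros and can be ignored. A unitary matrix of order $2b$ can be written as
$\operatorname{diag}(V_1,V_2)V'$, where $V_1,V_2$ have order $b$ and $V'$ ranges
over a semialgebraic set of representatives of a Grassmannian, of dimension $f$.
Push the factors $V_1,V_2$ forward from gate to gate. An isometry triangularized
by the scheme is then a polynomial function of $g$ representatives and $q$
unitary matrices of order $b$. These isometries form a set of dimension at most
$fg+qu$. There are finitely many schemes of depth $T=\Tad(p,q)$, so one of them
has $g\ge g_0$. Hence
\[
g_0\le\sum_{s=0}^{T-1}\min(q2^s,p/2).
\]
Let $\ell=\lfloor\log(p/q)\rfloor$. If $T<\ell$, the sum is less than
$p-q\le g_0$. So $T\ge\ell$ and $g_0\le p-q+(T-\ell)p/2$, which gives
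$T\ge\ell+2q-q^2/p-2$.
\end{proof}

For the rest of the section, $q$ and $b$ are fixed, and the scheme triangularizes
every matrix. In particular, all inputs are live. Put
\[
\kappa=q2^T/p,\qquad\text{so that}\qquad T=L+\log\kappa-\log q .
\]
A \emph{fork} is a gate with two live outgoing wires. Let $F_s$ be the number of
forks in step $s$, and $\ell_s$ the number of live wires of time $s$. Then
$\ell_s\ge\ell_{s-1}/2+F_s$. Since $\ell_0=p$ and $\ell_T=q$, we obtain
\begin{equation}
\label{eq.kraft}
p+\sum_s2^sF_s\le\kappa p .
\end{equation}
Our aim is to show that many forks are needed at every scale. A similar sum over
scales gives the lower bound of Radhakrishnan and Ta-Shma for superconcentrators
of depth two~\cite{RT}. Terms in $\log\log p$ also appear in Yao's bounds for
selection networks~\cite{Yao}.

The \emph{space} of a wire is the span of the $b$ scalar rows that it carries. The
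spaces entering a gate and the spaces leaving it have the same sum. So if one
outgoing wire is zero, the space of the other contains both entering spaces. A
\emph{terminal} is a wire that enters a fork or is an output. From each live wire,
a unique live path leads to a first terminal, and the space of that terminal
contains the space of the wire.

We identify a polynomial in $z$ of degree less than $n$ with its vector of
coefficients. To \emph{place} a polynomial on an input means to use it as the
first scalar row of that input, the other scalar rows being zero.

\begin{proof}[Proof of the lower bound in (3) for $q=2$]
Let $S$ be a set of inputs. Place $v_i=(z+i)^b$ on each $i\in S$, and zero on the
other inputs. Any $b+1$ of the $v_i$ are linearly independent, so the space of a
wire contains at most $b$ of them.

Call a fork \emph{shared} if two elements of $S$ reach it. Follow $v_i$ forward
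from input $i$. At a gate that is not a fork, it stays in the space of the live
outgoing wire. At a fork that is not shared, all spaces lie in the span of $v_i$,
so one outgoing space contains $v_i$. Thus $v_i$ arrives at an output or at a
shared fork, and
\[
|S|\le bq+2b\cdot\#\{\text{shared forks}\}.
\]
Put each input in $S$ independently with probability $2^{-j}$. A fork of step $s$
is shared with probability at most $\min(1,4^{s-j})$. Taking expectations and
multiplying by $2^j$ gives
\[
p\le bq2^j+2b\sum_sF_s\min(2^j,2^{2s-j}).
\]
Sum over $0\le j\le\lfloor L\rfloor$ and use~\eqref{eq.kraft}. This gives
$pL\le2bqp+6b\kappa p$. Hence $\kappa=\Omega(L)$ and $T\ge L+\log L-O(1)$.
\end{proof}

A third column forces almost $L$ times as many forks. Put
\[
k=\lceil96b^2L^2\rceil,\qquad\Delta=\lceil4\log k\rceil .
\]

\begin{proposition}
\label{prop.forks}
Let $q\ge3$. There is a constant $c_0>0$ such that, if $p$ is large and
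$\kappa\le L^2$, then every integer $t$ with $L/2\le t\le T-\Delta$ satisfies
\[
\alpha:=\frac1p\sum_{t<s\le t+\Delta}2^sF_s\ \ge\ c_0\frac L{\log L}.
\]
\end{proposition}

\begin{proof}
Suppose that $\alpha<c_0L/\log L$. We construct a random matrix in which many
different vectors must pass through a small set of forks. Note that
$\alpha\le\kappa\le k/(96b^2)$. Put
\[
\eta=2^{-t}k^{-3},\qquad\rho=\eta p,\qquad\varepsilon=k^{-4}.
\]

\medskip\noindent\textbf{Step 1: counting paths.}
A fork is \emph{early} if its step is at most $t$, and \emph{near} if its step
lies in $(t,t+\Delta]$. A terminal is \emph{far} if it is an output or enters a
fork of step larger than $t+\Delta$. A \emph{site} is a near fork, or an early
fork both of whose outgoing wires reach a near fork. For a site or terminal $g$,
let $C(g)$ be the set of inputs that reach it. We have
\begin{align}
\#\{\text{near forks}\}&\le\alpha k^3\rho,
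&\sum_{g\text{ site}}|C(g)|&\le2\alpha p,\label{eq.near}\\
\#\{\text{far terminals}\}&\le2\kappa\rho/k,
&\sum_{g\text{ far}}|C(g)|&\le2\kappa p.\label{eq.far}
\end{align}
Indeed, there are at most $\alpha p2^{-t}$ near forks. By~\eqref{eq.kraft}, there
are at most $q+\kappa p2^{-t-\Delta}\le2\kappa p2^{-t-\Delta}$ far terminals.

For the first sum, arrange the paths from an input $i$ to the near forks in a
tree of prefixes. Each site reached by $i$ is the end of such a path or a
branching node of the tree. So $i$ reaches at most twice as many sites as there
are paths. Over all inputs, there are at most $\alpha p$ such paths. The second
sum is bounded in the same way, using the at most $q2^T=\kappa p$ paths from the
inputs to the outputs.

Call two inputs \emph{neighbors} if they reach a common live wire of time $t$.
Each input is its own neighbor. There are at most $\kappa p2^{-t}$ such wires, so
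there are at most $\kappa p2^t$ ordered pairs of neighbors.

\medskip\noindent\textbf{Step 2: a partly revealed sample.}
Let $S$ contain each input independently with probability $\eta$. We say that $S$
\emph{hits} a site $g$ if it meets $C(g)$. We reveal information on $S$, in the
spirit of correlation rounding~\cite{RaT}. As long as some unqueried site is hit
with probability at least $\varepsilon$, given the answers so far, we ask whether
the first such site is hit. Let $\mathcal H$ be the final list of answers. Given
$\mathcal H$, each unqueried site is hit with probability less than $\varepsilon$.

We measure entropy with natural logarithms. An answer that is positive with
probability $\nu\ge\varepsilon$ has entropy at most $\nu\ln(e/\varepsilon)$.
By~\eqref{eq.near}, the expected number of sites hit is at most $2\alpha\rho$. By
the chain rule, $\mathcal H$ therefore has entropy at most
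$2\alpha\rho\ln(e/\varepsilon)$.

Let $\mu_i=\Pr(i\in S\mid\mathcal H)$, and let $D(\mu\|\eta)$ be the relative
entropy of two Bernoulli laws. The mutual information of $\mathcal H$ and the
event $i\in S$ is $\Ex\,D(\mu_i\|\eta)$. These events are independent, so the sum
of their mutual informations with $\mathcal H$ is at most the entropy of
$\mathcal H$. Since $D(\mu\|\eta)\ge\max\big(0,\mu\ln(\mu/(e\eta))\big)$, we get
\begin{equation}
\label{eq.entropy}
\Ex\sum_{i:\ \mu_i\ge\varepsilon}\mu_i
\le2\alpha\rho\,\frac{\ln(ek^4)}{\ln(2^t/(ek))}\le\frac\rho{16}.
\end{equation}
The last inequality holds for $c_0$ small and $p$ large, because $t\ge L/2$ and
$\ln k=O(\log L)$.

\medskip\noindent\textbf{Step 3: the matrix.}
We use $k$ \emph{colors} $c=1,\dots,k$. Independently for each color, draw a list
$\mathcal H_c$ with the law of $\mathcal H$. Then draw $k$ samples
$S_{c,1},\dots,S_{c,k}$ independently from the law of $S$ given
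$\mathcal H=\mathcal H_c$. Each sample by itself has the law of $S$.

A \emph{token} is a triple $(c,a,i)$ with $i\in S_{c,a}$. The expected number of
tokens is $k^2\rho$. On each input $i$ that has a token, place
\[
v_{c,i}=(z-c)^b(z+i)^b,
\]
where $c$ is the least color of its tokens. This is possible because
$2b+1\le qb$. The other inputs are zero. Fix a setting that triangularizes this
matrix.

As before, the space of a wire contains at most $b$ of the $v_{c,i}$ with a given
$c$. Let $Z_c$ be the space of multiples of $(z-c)^b$ of degree at most $2b$. We
claim that the space of a wire meets $Z_c$ nontrivially for at most $2b^2$ colors.
This is the Wronskian argument used for subspace designs in~\cite{GK}. Enlarge the
space to dimension $b$ within the polynomials of degree at most $2b$. The
Wronskian of a basis is a nonzero polynomial of degree at most $2b^2$. It vanishes
at $c$ whenever the space contains a nonzero multiple of $(z-c)^b$. The claim
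follows.

\medskip\noindent\textbf{Step 4: most tokens are good.}
A token $(c,a,i)$ is \emph{good} if:
\begin{enumerate}
\item[(i)] no neighbor of $i$ has a token of another color;
\item[(ii)] $i$ lies in no other sample of color $c$;
\item[(iii)] $i$ reaches no far terminal whose space meets $Z_c$ nontrivially.
\end{enumerate}
Different colors are independent. In a given sample, the expected number of
tokens violating (i) is therefore at most
$k^2\eta^2\kappa p2^t=\kappa\rho/k\le\rho/8$. By conditional independence
and~\eqref{eq.entropy}, the expected number violating (ii) is at most
\[
\Ex\sum_i\mu_i\min(1,k\mu_i)\le k\varepsilon\rho+\rho/16\le\rho/8 .
\]
By Step~3, whatever the setting, the total number of tokens violating (iii) is at
most
\[
2b^2\sum_{a=1}^k\ \sum_{g\text{ far}}\ \max_c|S_{c,a}\cap C(g)| .
\]
If $X_1,\dots,X_k$ are binomial variables of mean $x$, then
$\Ex\max_cX_c\le\ln\sum_c\Ex\,e^{X_c}\le2x+\ln k$. By~\eqref{eq.far}, the
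expectation of this total is thus at most
\[
2b^2k\Big(4\kappa\rho+\frac{2\kappa\rho}k\ln k\Big)\le12b^2\kappa k\rho\le k^2\rho/8 .
\]
So the expected number of good tokens is at least $5k^2\rho/8$.

\medskip\noindent\textbf{Step 5: a small set of sites.}
Let $B_c$ consist of the near forks reached by an input of $\bigcup_aS_{c,a}$, and
of the early sites reached by two distinct such inputs. Every site of $B_c$ is of
one of four kinds, whose expected numbers we bound by~\eqref{eq.near}.
\begin{itemize}
\item Sites with a positive answer in $\mathcal H_c$: at most $2\alpha\rho$.
\item Unqueried near forks hit by a sample: at most
$k\varepsilon\cdot\alpha k^3\rho=\alpha\rho$.
\item Unqueried sites hit by two samples: at most
$k^2\varepsilon\cdot2\alpha\rho\le\alpha\rho$.
\item Early sites reached by two inputs of one sample: since $|C(g)|\le2^t$, at
most $k\sum_g\eta^2|C(g)|^2\le k\,\eta2^t\cdot2\alpha\rho\le\alpha\rho$.
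\end{itemize}
Hence $\Ex|B_c|\le5\alpha\rho$.

\medskip\noindent\textbf{Step 6: good tokens pass through these sites.}
Let $(c,a,i)$ be good. By (i), input $i$ carries $v=v_{c,i}$, and every live wire
of time at most $t$ that $i$ reaches has its space inside $Z_c$.

Consider an early fork that $i$ reaches and that is not a site. One of its
outgoing wires reaches no near fork, and we claim that this wire is zero. If not,
follow nonzero wires from it up to time $t$. We find a live wire whose space is a
nonzero subspace of $Z_c$. Its first terminal does not enter a near fork, so it is
far. This contradicts (iii).

Now follow $v$ forward from input $i$ during the first $t$ steps. At a gate that
is not a site, one outgoing wire is zero, so $v$ lies in the space of the other.
At a site outside $B_c$, input $i$ is the only nonzero input that reaches the
gate, so again one outgoing space contains $v$. Thus either $v$ enters an early
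site of $B_c$, or it lies in the space of a wire of time $t$ that $i$ reaches. In
the second case, the first terminal of this wire is not far, by (iii). So it
enters a near fork, which belongs to $B_c$.

In both cases, $v$ lies in the space of one of the $2|B_c|$ wires entering $B_c$.
By (ii), distinct good tokens of color $c$ have distinct indices $i$. There are
therefore at most $2b|B_c|$ of them. Summing over colors and taking expectations,
\[
\frac58k^2\rho\le10b\alpha k\rho\le\frac{10}{96}k^2\rho,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in (3) for $q\ge3$]
If $\kappa>L^2$, then $T\ge L+2\log L-\log q$ and we are done. Otherwise,
\eqref{eq.kraft} gives $\kappa\ge1$, so $T\ge L-\log q$. We can therefore apply
Proposition~\ref{prop.forks} to $\Omega(L/\log L)$ disjoint intervals of $\Delta$
steps. By~\eqref{eq.kraft}, $\kappa=\Omega(L^2/\log^2L)$, that is,
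\[
T\ge\log p+2\log\log p-2\log\log\log p-O(1).\qedhere
\]
\end{proof}

\noindent
\textbf{Remarks:}
\begin{enumerate}
\item The lower bounds in (3) use only that gates are invertible. They also hold
for Gaussian elimination on statically paired rows, with any pivoting inside each
pair.

\item Take $b=1$ over $\mathbb C$, and read a static scheme backwards. It is then
a fixed network of tunable two-mode couplers on $m$ modes that realizes every
$m\times n$ isometry. Parts (3) and (4) give the optimal depth of such
interferometers, for fixed $n$ and for $n=o(m)$, when any two modes may be coupled
and phase shifts are free.

\item The theorem concerns the depth of the representation of $Q$, which governs
the cost of applying it to other data. Our settings are computed from the whole
matrix, whereas \Greedy computes each gate from the two rows involved. The upper
bounds therefore do not give a faster way to compute $R$, and they make no claim
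about the weighted kernel model of~\cite{BJLR}.
\end{enumerate}

\section{Conclusion}
\label{sec.conclusion}

We have determined the asymptotic coarse-grain critical path of the
triangularization of tall matrices, with tiles of fixed size, by arbitrary
precomputed transformations on pairs of rows. For $q=o(p)$ it is
$(1+o(1))(\log p+2q)$. For fixed $q$ and static pairings, the second-order term
is $\min(q-1,2)\log\log p$. So \Greedy is optimal to second order for up to three
columns, and not for four or more. With adaptive pairings, the excess over
$\log p$ is bounded independently of $p$.

These results are asymptotic. The hidden constants are large, and the static
schemes are obtained by a probabilistic argument. It would be useful to find
explicit schemes, and the smallest tall matrices on which \Greedy can be beaten.
The true order of the term $O(\sqrt q\log q)$ is also open. Finally, one may ask
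how much of the gain remains when the computation of the transformations is
charged to the critical path.

\end{document}
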